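# Relational Preference Networks Capture Disjunctive Self-Reducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional preference relational network (*CPR-net*) is specified once and then applied to many databases. Each network therefore has its own *dominance problem*: given a database and two outcomes, is the first preferred to the second? We determine which complexities arise in this way for acyclic networks. Up to polynomial-time Turing equivalence, their dominance problems are exactly the *disjunctively self-reducible* problems. All of these are obtained over a single schema, with at most three values per attribute, by varying one clause. In particular, one fixed network is equivalent to graph isomorphism and another to integer factoring. If P ≠ NP, acyclic networks admit no dichotomy between P and NP-complete, and their tractability is undecidable. By contrast, we give an explicit dichotomy for tree-structured networks with unary Boolean attributes, one private reference per clause, and min or max aggregators.

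## 1 Introduction

An agent that recommends one option over another should be able to tell whether the user's stated preferences support that choice. For conditional preference networks (*CP-nets*), this is the task of *dominance testing*. One outcome dominates another if it can be turned into it by changes of single values, each for the worse when all other things are equal. The task is polynomial for binary tree-structured CP-nets [3], NP-hard for acyclic ones [3,13], and PSPACE-complete when cycles are allowed [8].

Koriche [11] lifted CP-nets to relational domains. A CPR-net is a template which yields a ground CP-net for every database of objects. He showed that acyclic CPR-nets of constant in-degree support outcome optimization and outcome ranking in polynomial time. Ranking, however, does not decide dominance, since an outcome may be listed before another when the two are incomparable.

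In relational applications the template is small and stable, while the database is large and changing. The relevant question is thus which *fixed* templates have tractable dominance. Questions of this kind have received two sorts of answers. Some formalisms have a dichotomy between easy and hard templates, as do constraint satisfaction [4,16] and unions of conjunctive queries over probabilistic databases [5]. Others contain an equivalent of every problem in NP, as do the three extensions of the logic MMSNP studied by Feder and Vardi [7].

In this paper, we show that acyclic CPR-nets give a third sort of answer. Up to polynomial-time Turing equivalence, their dominance problems coincide with the disjunctively self-reducible problems [15]. This class contains satisfiability, equivalents of graph isomorphism and factoring and, if P ≠ NP, Ladner's intermediate problems [12].

The difficulty lies in the upper bound. A network that simulates a given problem must be no harder than that problem on *every* database and *every* pair of outcomes. But the outcomes can declare constraints to be already satisfied, omit others, and fix arbitrary bits of a solution, and each of these can turn an easy problem into an NP-hard one. Hernich et al. [9] met the last obstacle in ontology-mediated querying, and ruled out a dichotomy by a Ladner-type argument for partially specified computations. An exact characterization requires removing all three. In our network, a forged or omitted constraint makes dominance easy to decide, and the only bits that can usefully be fixed form a prefix of the solution.

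This network uses many parents and attributes of large, though bounded, arity. We complement it with a complete classification at the other end of the language. For tree-structured networks with unary Boolean attributes, one private reference per clause, and min or max aggregators, dominance is either polynomial or NP-complete, and the case can be read off the template.

## 2 Language and Semantics

**Language.** We use the framework of [11]. A *schema* consists of object types, references and attributes. References and attributes take tuples of objects as arguments, possibly the empty tuple. Each attribute $\mathtt a$ has a finite set of values $\mathtt{V_a}$ and an *aggregator* $\gamma_{\mathtt a}:\wp(\mathtt{V_a})\to\mathtt{V_a}$.

A *CPR-net* $N$ gives each attribute $\mathtt a$ a clause and a table. The clause has head $\mathtt a(\mathbf x)$. Its body is a conjunction of reference atoms and of one atom $\mathtt a_i(\mathbf x_i)=\mathtt y_i$ for each *parent* $\mathtt a_i$. The parents are distinct attributes, and all variables of $\mathbf x$ occur in the body. The table assigns a total order on $\mathtt{V_a}$ to each tuple of parent values.

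The network is *acyclic* if its dependency graph is acyclic and every body has a join tree. It is *tree-structured* if, in addition, each attribute has at most one parent.

**Semantics.** A *skeleton* $K$ interprets the object types by finite sets and the references by relations. We call each ground attribute $\mathtt a(\mathbf o)$ a *node*. An *outcome* assigns a value to every node.

In an outcome, consider all ways of satisfying the body of the clause for $\mathtt a(\mathbf o)$. For each parent, collect the values so obtained and apply its aggregator. If the body is unsatisfiable, all these sets are empty. The aggregated values select the *current order* of the node in its table.

A *flip* replaces the value of one node by a value that is less preferred in its current order. Thus, under $u\succ v\succ w$, a node may move to the right, but it is never obliged to move. A *run* is a sequence of flips. We write $I\succ_N J$ if a nonempty run leads from $I$ to $J$. For fixed $N$, the problem $\mathrm{Dom}(N)$ is to decide, given $(K,I,J)$, whether $I\succ_N J$. In an acyclic network this fails when $I=J$ [11], so we assume $I\ne J$.

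**Self-reducibility.** We write $\le_m$ and $\le_T$ for polynomial-time many-one and Turing reducibility. A problem $\Pi$ is *disjunctively self-reducible*, or just *self-reducible*, if a polynomial-time algorithm maps each instance $x$ either to its answer or to a list of *children*, subject to two conditions.

- In the second case, $x\in\Pi$ if and only if some child is in $\Pi$.
- Every chain of children starting at $x$ has polynomially many members, each of size polynomial in $|x|$.

Such problems belong to NP.

**Lemma 1.** *For every acyclic CPR-net $N$, the problem $\mathrm{Dom}(N)$ is self-reducible.*

*Proof.* Answer yes if one flip leads from $I$ to $J$. Otherwise, take as children the instances $(K,I',J)$ such that one flip leads from $I$ to $I'$.

Let $\nu$ be the number of nodes, $d$ the largest number of values, and $f(\mathtt a)$ the number of flips of nodes of $\mathtt a$ in a run. A node flips at most $d-1$ times while its order is unchanged. Hence
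$$f(\mathtt a)\le \nu(d-1)\Big(1+\sum_{\mathtt b\text{ parent of }\mathtt a}f(\mathtt b)\Big).$$
Since $N$ is fixed and acyclic, all runs have polynomial length. ∎

A *verifier* $e$ is the binary code of a deterministic machine, together with two polynomials giving the witness length $q$ and the time bound $t$ in terms of $|x|$. Its *prefix problem* $\mathrm{Pre}(e)$ asks, given $(x,u)$, whether the machine accepts $(x,w)$ for some $w\in\{0,1\}^q$ that begins with $u$. Every prefix problem is self-reducible, with children $(x,u0)$ and $(x,u1)$. The converse is standard.

**Lemma 2.** *Every self-reducible problem $\Pi$ has a verifier $e$ such that $x\in\Pi$ exactly when $x$ has an accepted witness, and $\mathrm{Pre}(e)\le_T\Pi$.*

*Proof.* A witness lists the indices of a chain of children ending with the answer yes, and unused bits are ignored. Each index has $O(\log|x|)$ bits. Given a prefix, complete its last index in all possible ways and follow the resulting chains. For each valid chain that has not reached an answer, ask whether its last instance is in $\Pi$. ∎

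We also need a form of the greedy algorithm for AND/OR precedence constraints [14]. Consider finitely many quantities, each of which must descend along a finite chain from a given initial value to a given final value. A *request* consists of a set $Y$ of quantities and a polynomial-time testable condition $D$ that remains true when values decrease. It is *met* at any moment when $D$ holds and every member of $Y$ is at the top of its chain.

**Lemma 3.** *One can decide in polynomial time whether some schedule meets all requests in a given list.*

*Proof.* Repeatedly mark the requests that are met, and send to its final value any quantity outside the sets $Y$ of the unmarked requests. If all requests get marked, this gives a schedule.

Suppose that the procedure stops with unmarked requests, although a valid schedule exists. Among them, take the one met first in that schedule. At that moment, all quantities in the sets $Y$ of unmarked requests are still at the top. They are therefore at the top when the procedure stops, and all other quantities then have their final values. So the chosen request is met, a contradiction. ∎

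## 3 Preference Encoding

We construct a network $N_e$ for each verifier $e$. An intended run has three phases. In the early phase $\mathsf E$, it selects literals of a formula and records that every proposition and every clause has a selected literal. In the middle phase $\mathsf M$, one node inspects the records. In the late phase $\mathsf L$, the run shows that no proposition had both of its literals selected.

**Formulas.** The Cook–Levin construction gives a CNF formula $\varphi_{e,x}$ with nonempty clauses over propositions $1,\dots,n$. The first $q$ propositions represent the witness. An accepted witness extends to exactly one model, computable in polynomial time, and a rejected witness extends to none. Hence one query to $\mathrm{Pre}(e)$, or a direct computation, decides whether an assignment to an initial segment of the propositions extends to a model.

**Gates.** There are two object types, $\mathtt{elt}$ and $\mathtt{bool}$. Four parentless *literal attributes* $\mathtt{pos}_0,\mathtt{pos}_1,\mathtt{neg}_0,\mathtt{neg}_1$ are defined on $\mathtt{elt}$. They have the order $1\succ\frac12\succ0$ and the aggregator
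$$\gamma(\{1\})=1,\qquad \gamma(\{0\})=0,\qquad \gamma(S)=\tfrac12\ \text{ for all other }S. \tag{1}$$
The literals of proposition $i$ are represented by the nodes $\mathtt{pos}_{i\bmod 2}(i)$ and $\mathtt{neg}_{i\bmod 2}(i)$. The alternation lets one clause read two consecutive propositions without repeating a parent.

A *gate attribute* is a unary attribute on $\mathtt{elt}$ with values $\mathtt{on},\mathtt{off},\mathtt{alarm}$. Its nodes are called *gates*. There is one gate attribute for each choice of

- a kind, *early* or *late*;
- a nonempty set of *main* literal attributes;
- a disjoint set of *side* literal attributes.

For each chosen literal attribute, the gate attribute has its own binary relation symbol $S$. The corresponding *reading* of the gate at object $o$ is the aggregate of that literal attribute over $\{o':S(o,o')\}$. The readings determine two conditions:

| | condition $D$ | condition $F$ |
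|---|---|---|
| early gate | some main reading is not $1$ | all side readings are $1$ |
| late gate | some main reading is $1$ | all side readings are $0$ |

The *intended gates* of $\varphi_{e,x}$ are placed on distinct objects.

- Each proposition $i$ has an *early chain gate* and a *late chain gate*. Their main readings are the two literals of $i$. Their side readings are the two literals of $i+1$, and are absent if $i=n$.
- Each clause has an early gate with no side readings. Its main readings are the literals of the clause, grouped by attribute.

**Skeletons.** Let $A_{e,x}$ be an ordered structure, with successor and first element, whose unary relations spell out $e$ and $x$ and mark their ends. Its remaining relations list the readings of the intended gates and nothing else. Its universe has $|e|+|x|+q+t+2n$ elements, plus one per clause. With this padding, the class of all structures isomorphic to some $A_{e,x}$ is decidable in polynomial time, with $e$ and $x$ both varying.

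We use Fagin's theorem [6] in the form that its proof gives for deterministic machines. For any polynomial-time class of finite ordered structures, there is a first-order sentence $\Psi$ with additional relation symbols such that the members of the class are exactly the structures expandable to models of $\Psi$. The expansion tabulates a computation and can be found in polynomial time.

Fix $\Psi$ for our class. It does not depend on $e$. By adding relations for Skolem functions, we may assume that it is a conjunction of axioms of the forms
$$\forall\mathbf x\,\neg(\text{conjunction of literals})\qquad\text{and}\qquad\forall\mathbf x\,\exists y\,S(\mathbf x,y).$$
We replace equality by a symbol $\approx$, and add axioms of the first form saying that $\approx$ is a congruence.

The schema has references $\mathtt{true}(b)$ and $\mathtt{false}(b)$ on $\mathtt{bool}$, and a reference $\mathtt{val}_S(\mathbf x,b)$ for each relation symbol $S$. Write $S^+(\mathbf x)$ for the pair of atoms $\mathtt{val}_S(\mathbf x,b),\mathtt{true}(b)$ with a fresh variable $b$. Define $S^-(\mathbf x)$ likewise with $\mathtt{false}$. Gates obtain their readings through the relations $S^+$. We impose the following *tests* on a skeleton.

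1. Some object is $\mathtt{true}$, some object is $\mathtt{false}$, and none is both.
2. For each $S$ and $\mathbf x$, some $b$ satisfies $\mathtt{val}_S(\mathbf x,b)$, and $S^+(\mathbf x)$ and $S^-(\mathbf x)$ do not both hold.
3. The axioms of $\Psi$ hold, with their literals written as $S^+$ and $S^-$.
4. Some successor path from the first element to the end marker of the verifier spells $e$.

Suppose that both types are nonempty, that all tests hold, and that $\mathtt{bool}$ has at most two objects. Tests 1 and 2 make $S^-$ the complement of $S^+$. By tests 3 and 4, the quotient of $\mathtt{elt}$ by $\approx$ is then an expansion of $A_{e,x}$, for some $x$ computable in polynomial time. We say that the skeleton *represents* $x$. Each element of $A_{e,x}$ has one or more *copies*, and each reading ranges over all copies of the intended nodes. Conversely, a skeleton representing a given $x$ can be built in polynomial time.

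**Phases.** The tests form a finite list of statements. Each says that a certain conjunction is satisfiable for all $\mathbf x$, or that it is unsatisfiable for all $\mathbf x$. In the second case, we include all variables of the conjunction in $\mathbf x$.

For each statement, introduce a *test attribute* $\mathtt z(\mathbf x)$. Its body is the conjunction together with an atom for a new parentless attribute on $\mathbf x$. This parent is Boolean, and its aggregator reports only whether its argument is empty. The table can therefore give a test node the order $1\succ\frac12\succ0$ if its instance of the statement holds, and $0\succ\frac12\succ1$ otherwise. We add one nullary test attribute $\mathtt z_0$ whose order is always $1\succ\frac12\succ0$. Test attributes use the aggregator (1).

An outcome is in *phase* $\mathsf E$ if all test nodes are $1$, in phase $\mathsf L$ if all are $0$, and in phase $\mathsf M$ otherwise. An attribute *sees the phase* if its body contains an atom, on fresh variables, for every test attribute.

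**Tables.** All gate attributes see the phase. The *own phase* of an early gate is $\mathsf E$ and its *opposite phase* is $\mathsf L$. For a late gate, these are exchanged.

| row | context | early gate | late gate |
|---|---|---|---|
| 1 | own phase, $\neg D$ | $\mathtt{on}\succ\mathtt{alarm}\succ\mathtt{off}$ | $\mathtt{off}\succ\mathtt{alarm}\succ\mathtt{on}$ |
| 2 | own phase, $D\wedge F$ | $\mathtt{alarm}\succ\mathtt{off}\succ\mathtt{on}$ | $\mathtt{on}\succ\mathtt{off}\succ\mathtt{alarm}$ |
| 3 | own phase, $D\wedge\neg F$ | $\mathtt{alarm}\succ\mathtt{on}\succ\mathtt{off}$ | $\mathtt{off}\succ\mathtt{on}\succ\mathtt{alarm}$ |
| 4 | phase $\mathsf M$ | $\mathtt{alarm}\succ\mathtt{on}\succ\mathtt{off}$ | $\mathtt{off}\succ\mathtt{on}\succ\mathtt{alarm}$ |
| 5 | opposite phase | $\mathtt{off}\succ\mathtt{on}\succ\mathtt{alarm}$ | $\mathtt{alarm}\succ\mathtt{on}\succ\mathtt{off}$ |

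A gate is *active* if its body is satisfiable, and *idle* otherwise. Since $\gamma(\emptyset)=\frac12$, an idle gate always uses row 4. In a skeleton representing $x$, the active gates are exactly the copies of the intended gates.

Each object of type $\mathtt{bool}$ carries a *counter* node, which sees the phase. Its order is $0\succ1\succ2$ in phase $\mathsf M$, and $2\succ1\succ0$ otherwise.

Finally, a nullary Boolean *observer* sees the phase and reads all gates and all counters. Its order is $0\succ1$ if the phase is $\mathsf M$ and the following *release condition* holds:

> all gates are $\mathtt{on}$, or some gate is at $\mathtt{alarm}$, or three counters have distinct values.

Otherwise its order is $1\succ0$. To express this, the aggregator of a gate attribute returns $\mathtt{alarm}$ on sets containing $\mathtt{alarm}$, $\mathtt{on}$ on $\{\mathtt{on}\}$, and $\mathtt{off}$ on all other sets. The counter aggregator returns $2$ on $\{0,1,2\}$, and $0$ on all other sets.

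To make every head variable occur in its body, we give the counter attribute a parentless parent on $\mathtt{bool}$, which its table ignores. Each parentless attribute receives an atom of a fresh reference, which has no effect on its order.

Every body has a join tree. In a negative test, one atom contains all variables. In tests of existence, the atoms form a tree or a path with pendant atoms. The readings of a gate share only the head variable. The longest dependency paths go from a parentless attribute to a test, then to a gate or counter, and then to the observer. So $N_e$ is acyclic. Only the clause for test 4 depends on $e$.

## 4 Preference Reasoning

We now solve an arbitrary instance $(K,I,J)$ of $\mathrm{Dom}(N_e)$. If an object type is empty, every body that sees the phase is unsatisfiable. All orders are then constant, and the instance is decided node by node. So assume that both types are nonempty.

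Parentless nodes, test nodes and idle gates have constant orders. We reject if one of them cannot reach its value in $J$ from its value in $I$, and assume from now on that all can. Call the instance *complete* if every test node is $1$ in $I$ and $0$ in $J$. In a complete instance, all tests hold.

**Lemma 4.** *Instances that are not complete can be decided in polynomial time.*

*Proof.* Each test node has value $1$ during an interval of time, so phase $\mathsf E$ occupies an interval, possibly empty. The same holds for $\mathsf L$. If both phases occur, then $\mathsf E$ comes first because of $\mathtt z_0$. Every test node then goes from $1$ to $0$, the two ends of its order, so the instance is complete.

The sequence of phases is therefore just $\mathsf M$, or else one of $\mathsf E,\mathsf L$ with possibly an $\mathsf M$ on either side. Phase $\mathsf E$ is attainable exactly when each test node is $1$ in $I$ or in $J$. The sequence containing it is then determined by the phases of $I$ and $J$. The same applies to $\mathsf L$, with $0$ in place of $1$.

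Other nodes depend on the test nodes only through the phase, and an additional phase only adds possibilities. It suffices to try the attainable sequence containing $\mathsf E$, the one containing $\mathsf L$, and the sequence $\mathsf M$ if neither exists. We first treat a sequence without $\mathsf L$.

The observer has no children, so it needs at most one flip. It imposes no condition if it needs none, or if it goes from $1$ to $0$ and $\mathsf E$ occurs. Otherwise it needs a moment, in one of at most two intervals of phase $\mathsf M$, at which the release condition has a prescribed truth value.

Both the release condition and its negation are disjunctions of polynomially many cases, each of which confines every gate and every counter to a set of values. For the negation, a case names a gate that is not $\mathtt{on}$ and a value missing from the counters, and forbids $\mathtt{alarm}$ everywhere. We try each interval and each case. Gates and counters have constant orders during $\mathsf M$ and are not parents of one another. They can therefore comply at a common moment whenever each can comply separately.

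Each gate or counter must now travel from its value in $I$ to its value in $J$, passing through its prescribed set, if any, in the chosen interval. For counters, late gates and idle gates, the sequence of orders is known, and we check this directly. If $\mathsf E$ does not occur, the same is true of early gates.

Otherwise, literal nodes influence only the active early gates, and only during $\mathsf E$. We may thus assume that all their flips occur during $\mathsf E$. As they descend, $D$ can only become true and $F$ can only become false. An active early gate consequently meets rows 1, 2 and 3 in this order, possibly omitting some. Row 1 occurs exactly when $D$ is false in $I$. Row 3 occurs exactly when $D\wedge\neg F$ holds in $J$. Only the occurrence of row 2 depends on the schedule.

For each such gate, we determine whether it can succeed without row 2, only with row 2, or not at all. A need for row 2 is a request in the sense of Lemma 3, with $Y$ the set of nodes in the side readings. That lemma finishes the case.

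For a sequence containing $\mathsf L$, reverse time and all orders. The late table becomes the early table, and literal nodes now move from $0$ towards $1$. For a late gate, $D$ remains true under these moves, while $F$ says that certain nodes are still at the first value of their chain. The same argument applies. ∎

In a complete instance, every run has the phases $\mathsf E,\mathsf M,\mathsf L$. Say that a gate *can ring* in the following cases.

- It is active and early, and in $I$ it is either at $\mathtt{alarm}$, or $\mathtt{on}$ with $D$ false.
- It is active and late, and in $J$ it is either at $\mathtt{alarm}$, or $\mathtt{on}$ with $D$ false.
- It is idle, and is at $\mathtt{alarm}$ in $I$ or in $J$.

**Lemma 5.** *Consider a complete instance.*

*(a) If the observer does not go from $0$ to $1$, or $\mathtt{bool}$ has at least three objects, or some gate can ring, then $I\succ_{N_e}J$.*

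*(b) Otherwise, every run from $I$ to $J$ has a moment $\theta$ in phase $\mathsf M$ at which all gates are $\mathtt{on}$ and $D$ holds for every active gate. Moreover, row 2 occurs for every active early gate that is $\mathtt{off}$ in $I$, and for every active late gate that is $\mathtt{off}$ in $J$.*

*Proof.* (a) A node that is offered an order and then its reverse can go from any value to any value. Fix a moment $\theta$ inside $\mathsf M$. Rows 4 and 5 allow an active early gate to reach any value after $\theta$, and an active late gate to reach any value before $\theta$. Counters have both freedoms. Thus all nodes except the observer can reach their values in $J$.

If the observer goes from $1$ to $0$, it does so during $\mathsf E$. If it goes from $0$ to $1$, it suffices to arrange the release condition at $\theta$. Three counters can do this. So can a gate that can ring:

- an early gate moves to $\mathtt{alarm}$ at the very start, if it is not already there;
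- a late gate moves to $\mathtt{alarm}$ before $\theta$ and, if necessary, to $\mathtt{on}$ at the very end;
- an idle gate makes its move before or after $\theta$, as appropriate.

(b) Let $\theta$ be a moment when the observer flips from $0$ to $1$. Before $\theta$, an active early gate can enter $\mathtt{alarm}$ only from $\mathtt{on}$, in row 1. In that case row 1 has applied from the start. Since $\mathtt{on}$ is first in that row, the gate was $\mathtt{on}$ in $I$ with $D$ false. A gate that cannot ring is therefore never at $\mathtt{alarm}$ up to $\theta$.

By reversal of time, no active late gate is at $\mathtt{alarm}$ from $\theta$ on. No idle gate is ever at $\mathtt{alarm}$, which is an end of its order. As there are at most two counters, all gates are $\mathtt{on}$ at $\theta$.

If an active early gate is $\mathtt{on}$ in $I$, then $D$ holds in $I$, because the gate cannot ring. If it is $\mathtt{off}$ in $I$, it must leave that value before $\theta$, which is possible only in row 2. Either way $D$ holds by time $\theta$, and remains true. The argument for late gates is the time reversal of this one. ∎

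**Lemma 6.** *Complete instances can be decided in polynomial time with at most one query to $\mathrm{Pre}(e)$.*

*Proof.* We may assume that Lemma 5(a) does not apply. The skeleton then represents some $x$. We reject if some idle gate cannot pass through $\mathtt{on}$.

Call a literal *selected* in an outcome if some copy of its node is below $1$. Selected literals stay selected along a run. Call a proposition

- *touched* if at least one of its literals is selected;
- *alive* if at least one of its literals is not selected;
- *gone* if all copies of both literal nodes are $0$.

For the early chain gate of $i$, the condition $D$ says that $i$ is touched, and $F$ says that $i+1$ is untouched. For the late chain gate, $D$ says that $i$ is alive, and $F$ says that $i+1$ is gone.

We reject in either of the following situations.

1. A copy of the early chain gate of $i$ is $\mathtt{off}$ in $I$, and $i+1$ is touched in $I$.
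2. A copy of the late chain gate of $i$ is $\mathtt{off}$ in $J$, and $i+1$ is not gone in $J$.

This is correct by Lemma 5(b), because $F$ would never hold for that gate.

Regard an assignment $\sigma$ as a set containing one literal of each proposition. Call it *compatible* if it contains every literal selected in $I$, and contains only literals selected in $J$. We claim that $I\succ_{N_e}J$ exactly when $\varphi_{e,x}$ has a compatible model.

Given a run, take the literals selected at the moment $\theta$ of Lemma 5(b). Every proposition is then both touched and alive, and every clause has a selected literal. These literals form a compatible model.

Conversely, let $\sigma$ be a compatible model. We build a run phase by phase.

*Phase $\mathsf E$.* Treat $i=1,\dots,n$ in turn. If the literal of $i$ in $\sigma$ is not yet selected, lower to $\frac12$ one of its copies whose value in $J$ is below $1$. Then turn $\mathtt{on}$ every copy of the early chain gate of $i$ that is $\mathtt{off}$. Row 2 applies: $i$ is touched, and $i+1$ is still untouched because situation 1 was excluded. After treating $n$, turn $\mathtt{on}$ all clause gates, which is possible because $\sigma$ is a model.

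*Phase $\mathsf M$.* Bring the late and idle gates to $\mathtt{on}$, having prepared the active late gates during $\mathsf E$ as in Lemma 5(a). Flip the observer.

*Phase $\mathsf L$.* Treat $i=n,\dots,1$ in turn. First turn $\mathtt{off}$ every copy of the late chain gate of $i$ that is $\mathtt{off}$ in $J$. Then move all literal nodes of $i$ to their values in $J$. Row 2 applies to these gates. Indeed, the literal of $i$ outside $\sigma$ is not selected in $I$ and has not moved. Also, $i+1$ already has its final values, so it is gone because situation 2 was excluded.

The remaining nodes reach their values in $J$ as in Lemma 5(a). This proves the claim.

It remains to see that compatibility fixes only a prefix. Suppose that $i+1$ is touched in $I$. The early chain gate of $i$ is not $\mathtt{off}$ in $I$ and cannot ring. It is therefore $\mathtt{on}$ with $D$ true, so $i$ is touched in $I$. Likewise, if $i+1$ is alive in $J$, then it is not gone, and the late chain gate shows that $i$ is alive in $J$.

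Hence the propositions that are touched in $I$ or alive in $J$ form an initial segment. Compatibility allows at most one value for each of them, and places no restriction on the others. We reject if one of them has no allowed value. Otherwise, we ask whether the resulting prefix extends to a model of $\varphi_{e,x}$. ∎

These lemmas yield the characterization.

**Theorem 1.** *The dominance problem of every acyclic CPR-net is self-reducible. Conversely, for every self-reducible problem $\Pi$ there is an acyclic CPR-net $N$ such that*
$$\Pi\le_m\mathrm{Dom}(N)\le_T\Pi .$$
*These networks can be chosen to share their schema, dependency graph and tables, and to differ in a single clause. They have at most three values per attribute, and their dependency paths have at most three edges.*

*Proof.* The first statement is Lemma 1. For the second, take $e$ from Lemma 2 and let $N=N_e$. Lemmas 4 and 6 give $\mathrm{Dom}(N)\le_T\mathrm{Pre}(e)\le_T\Pi$.

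Given $x$, build a skeleton representing it, and define $I$ and $J$ as follows. Test nodes and literal nodes go from $1$ to $0$, and the observer goes from $0$ to $1$. Active gates are $\mathtt{off}$ in both outcomes, and idle gates are $\mathtt{on}$ in both. All other nodes have equal values in $I$ and $J$.

This instance is complete and no gate can ring. It passes the rejection rules of Lemma 6, and every assignment is compatible. So $I\succ_N J$ exactly when $\varphi_{e,x}$ is satisfiable, that is, when $x\in\Pi$. ∎

**Corollary 1.** *There are acyclic CPR-nets whose dominance problems are polynomial-time Turing equivalent to graph isomorphism and to integer factoring, respectively.*

*Proof.* Apply Theorem 1 to suitable prefix problems. For isomorphism, a witness lists the images of the vertices, and extending a partial isomorphism reduces to graph isomorphism [10]. For factoring, the unique witness is the sorted list of prime factors, which can be verified in polynomial time [1]. ∎

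**Corollary 2.** *Suppose that $\mathrm P\ne\mathrm{NP}$. Then some acyclic CPR-net has a dominance problem that is neither in P nor NP-complete. Moreover, it is undecidable whether a given acyclic CPR-net has its dominance problem in P.*

*Proof.* Let $A$ be satisfiability under a partial assignment, encoded so that the length of an instance does not depend on the assignment. It is NP-complete and has a length-preserving self-reduction. Ladner's construction [12] gives a set $S$ of lengths, decidable in polynomial time in unary, such that $\{x\in A:|x|\in S\}$ is neither in P nor NP-hard under Turing reductions. This restriction is still self-reducible, so Theorem 1 applies.

Given a machine $M$, let $e$ accept $(\psi,w)$ when $w$ satisfies the formula $\psi$ and $M$ halts on empty input within $|\psi|$ steps. The network $N_e$ is computable from $M$. By the proof of Theorem 1, its dominance problem is NP-complete if $M$ halts, and is in P otherwise. ∎

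Theorem 1 is unlikely to extend to all of NP. If $\Pi\le_m\mathrm{Dom}(N)\le_T\Pi$, then runs serve as witnesses for $\Pi$, and they can be found flip by flip with an oracle for $\Pi$. Bellare and Goldwasser [2] showed that, if deterministic and nondeterministic double-exponential time differ (EE ≠ NEE), some problem in NP has no witness relation whose search problem reduces to it.

## 5 Tree-Structured Networks

Call a tree-structured CPR-net *simple* if it meets three conditions.

- Its attributes are unary and Boolean.
- An attribute $\mathtt a(x)$ with parent $\mathtt b$ has the body $\mathtt{r_a}(x,y),\ \mathtt b(y)=\mathtt v$, where the reference $\mathtt{r_a}$ occurs in no other clause.
- Each aggregator is min or max on nonempty sets.

We first normalize such a network. An attribute with a constant table is regarded as a root. The *target* of a node is its currently less preferred value, the only one to which it may flip. Going down from the roots, rename values so that roots have target $1$ and every other node has as target the aggregate of its parents. Renaming the values of an attribute exchanges min and max for it. Roots have depth $0$.

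**Theorem 2.** *Let $N$ be a normalized simple network. If some attribute has depth at least $4$, or some attribute of depth $1$ has aggregator min and has a grandchild, then $\mathrm{Dom}(N)$ is NP-complete. Otherwise it is in P.*

*Proof of hardness.* Membership in NP follows from Lemma 1. Suppose first that a path $\mathtt a_0,\mathtt a_1,\mathtt a_2,\mathtt a_3$ starts at a root, and that $\mathtt a_1$ has aggregator min. We reduce from CNF satisfiability. Nodes not mentioned have equal values in $I$ and $J$.

For each proposition, create two root nodes $r,s$, both going from $0$ to $1$. Give $r$ two children with no other parent: $r^+$ goes from $0$ to $1$, and $r^-$ goes from $1$ to $0$. Do the same for $s$. Represent the positive literal by a node of depth $2$ with parents $r^+,s^-$, and the negative literal by one with parents $s^+,r^-$.

Both literal nodes have target $0$ at the start and at the end. Now $r^+$ must rise after $r$, and $s^-$ must fall before $s$ rises. So the positive literal can have target $1$ at some moment exactly when $r$ moves before $s$. The negative literal can do so exactly in the other case.

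Each clause is a node of depth $3$ whose parents are its literals. If $\mathtt a_2$ has aggregator max, literals start and end at $0$, and clauses go from $0$ to $1$. If it has aggregator min, exchange these values. In both cases a clause can flip exactly when one of its literals makes a round trip. This is possible exactly when that literal has target $1$ at some moment. Thus a run exists if and only if the formula is satisfiable.

Given a path $\mathtt a_0,\dots,\mathtt a_4$, use nodes of $\mathtt a_1$ in place of the roots. A parent that is constantly $1$ or constantly $0$ gives them either target. If $\mathtt a_2$ has aggregator min, use the reduction above. Otherwise use it with $0$ and $1$ exchanged.

*Proof of tractability.* A non-root node without parents has a constant target, which we reproduce by adding a private chain of constant ancestors. Reject if a root goes from $1$ to $0$. Call the attributes of depth $1$, and their nodes, *min* or *max* according to their aggregator. Those without children count as max.

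Given the sequence of targets of a node, its *longest trajectory* follows the target whenever possible, omitting the last flip if this is needed to end at its value in $J$. Every value that the node can take under that sequence, or under a subsequence, occurs in this trajectory.

At depth $1$, targets are nondecreasing, and their sequence is determined by $I$ and $J$. So all trajectories are subsequences of $101$.

Now consider a child of max nodes. Each of its parents is $0$ during an interval, so its sequence of targets is also a subsequence of $101$. Its first and last targets are given by $I$ and $J$. The target $0$ can occur only if the longest trajectory of every parent contains $0$. Include it whenever this condition holds, and define the child's longest trajectory accordingly.

Reject if one of the nodes considered so far cannot end at its value in $J$. The remaining nodes are leaves: the children of min nodes, and the nodes of depth $3$. Each needs at most one flip. Depending on the aggregator and the direction of the flip, it needs *some* parent, or *all* parents together, to have a value $v$. Reject if the longest trajectories of the parents rule this out.

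Consider a leaf that needs all its parents at $v$. Each parent's target switches to $v$ at most once. If a parent's value and target in $I$ both differ from $v$, call this switch its *release*. If its value in $J$ differs from $v$ and its target in $J$ is $v$, call the switch its *deadline*. In any run, every release must precede the flip of the leaf, and every deadline must follow it. Thus each release must precede each deadline.

These conditions concern three disjoint families of events.

- For a min node, the switch is the first or the last move among its parent roots, according to the aggregator of the root attribute.
- At depth $2$, a switch to $1$ is the first rise among the parents.
- At depth $2$, a switch to $0$ is the last fall among the parents.

Within each tree and each family, the constraints on event times therefore all have the form $\min X<\min Y$, or all have the form $\max X<\max Y$. Lemma 3 decides the first kind, and it decides the second after reversing time. Reject if some family has no solution.

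Otherwise we build a run in which every node, other than the remaining leaves, follows its longest trajectory. Perform the falls of max nodes, then the moves of roots, then the rises of max nodes, each family in the order found. This realizes all the target sequences used above.

For each parent of a remaining leaf, let $v=1$ if its aggregator is min, and $v=0$ otherwise. This is the only value that a leaf can need from all its parents together. Let the parent flip to $v$ as early as possible, and away from $v$ as late as possible.

In every gap of the event sequence, including those at its two ends, there is then a moment at which each such parent has value $v$, with three exceptions: $v$ is missing from its trajectory, its release is still to come, or its deadline has passed. Hence every leaf that needs all its parents at $v$ can flip. Leaves that need only one parent can flip because all longest trajectories are followed. ∎

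We leave open whether a dichotomy holds for all tree-structured CPR-nets, with arbitrary values and clauses.
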